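# How many Gaussians does a missing data layer need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The layer of Śmieja et al. conditions a mixture of $k$ diagonal Gaussians on the observed attributes and returns the expected activation of each neuron. We determine how large $k$ must be when the data are Gaussian. For one missing pattern, reproducing all expected ReLU activations within $\varepsilon$ conditional standard deviations, with a fixed probability, takes $\log k=R$ up to lower-order and logarithmic terms, where

$$R=\frac12\sum_l\log\Big(1+\frac{c_l^2}{(1-c_l^2)(1+\sqrt{2\pi}\,\varepsilon)^2}\Big)$$

and $c_l$ are the canonical correlations between missing and observed attributes. With sufficiently small regularization, a family of patterns adds at most the logarithm of its size to the largest $R$. Conditional means are much cheaper. For $k=D^\alpha$ in dimension $D\to\infty$, with $\alpha$ not an integer, we find their exact minimax error at a given condition number, uniformly over all patterns and all inputs in the unit ball.

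## 1 Introduction

Śmieja et al. [1] feed an incomplete point to a neural network by representing it as a conditional density and averaging the first layer over that density. They prove that the responses of all ReLU neurons determine the density. The quality of the layer thus rests on the density itself, which comes from a mixture of diagonal Gaussians (GMM). The running time is linear in the number of components, and their multilayer perceptron uses at most five.

The mixture is trained together with the network. It need not resemble the data, so lower bounds for density approximation do not limit it. In this paper we ask how accurate the layer can become under the best choice of its parameters. We take Gaussian data, for which one component with full covariance would be exact.

Our main result gives the exponent of the number of components needed to reproduce all ReLU responses (Theorems 4.1 and 4.2). As the tolerance tends to zero, it becomes the mutual information between missing and observed attributes. The bounds match when this exponent dominates the logarithms of the dimension, the inverse tolerance and the number of patterns. For correlated pairs of attributes, a fixed layer of polynomial width already forces the same exponent (Proposition 5.1).

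Our second result concerns the conditional mean, which is the linear part of the response. For condition number $\kappa$ and $D^\alpha$ components, with $\alpha$ not an integer, the best uniform error in the worst case tends to

$$\frac{\kappa-1}{2\sqrt\kappa}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2\lfloor\alpha\rfloor}$$

(Theorem 4.3). Neither lower bound restricts the size of the parameters. Both concern the output of the layer, and not the risk of a deeper network built on it.

## 2 Related work

Identification of finitely supported measures by finitely many neurons was studied in [2]. Size lower bounds for tractable density models, which include mixtures of products, appear in [3, 4, 5]. They concern the joint distribution. One-dimensional responses are a far weaker requirement: at a single input, polynomially many point masses reproduce all of them.

Mutual information and Wyner's common information govern the cost of simulating a whole conditional law [6, 7], and relative entropy governs the sample size of importance sampling [8]. These are the closest results to our main theorem. Our construction uses the likelihood weighting of [7, 8], and our lower bound ends with a change of measure as in [9]. The new points are that one-dimensional responses alone force this cost, and that the dependence on the tolerance is exact.

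For linear prediction from incomplete Gaussian data, Le Morvan et al. use $2^D$ hidden units [10] or a deep network that unrolls a Neumann series [11]. Our second result also starts from a polynomial expansion, with the classical Chebyshev–Bernstein approximation [12]. Its hard instance combines a chain-shaped quadratic form, familiar from optimization [13], with iterated Forrelation [14]. The analysis uses a rescaling in the spirit of Forster [15], and hypercontractivity on large sets, as in [16].

## 3 Layer and its accuracy

**Missing data representation.** An incomplete point is a pair $(x,J)$, where $x\in\mathbb R^D$, the nonempty set $J$ lists the missing attributes and $J'$ is its complement. Let $F=\sum_{i=1}^kp_iN(m_i,\mathrm{diag}(\sigma_i))$, and let $\gamma\ge0$ be the regularization parameter. The representation $F_S$ of [1] keeps $x_{J'}$ and draws the missing part from

$$\sum_i r_i\,N\big((m_i)_J,\mathrm{diag}(\sigma_i)_{JJ}\big),\qquad r_i\propto p_i\prod_{l\in J'}N(m_{il},\sigma_{il}+\gamma)(x_l). \tag{1}$$

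The case $\gamma=0$ is ordinary conditioning.

The data follow $P=N(0,\Sigma)$ with $\Sigma$ positive definite. The true conditional law $P_S$ draws the missing part from $N(\mu_J(x),C_J)$, where

$$\mu_J(x)=\Sigma_{JJ'}\Sigma_{J'J'}^{-1}x_{J'},\qquad C_J=\Sigma_{JJ}-\Sigma_{JJ'}\Sigma_{J'J'}^{-1}\Sigma_{J'J}.$$

**Error of the neuron's response.** Put $\mathrm{ReLU}_{w,b}(\nu)=\int(w^Ty+b)_+\,d\nu(y)$. We measure errors in units of the conditional standard deviation of the neuron's input:

$$\Delta(x,J)=\sup\big\{|\mathrm{ReLU}_{w,b}(F_S)-\mathrm{ReLU}_{w,b}(P_S)|:\ w_J^TC_Jw_J=1,\ b\in\mathbb R\big\}.$$

Fix $\delta\in(0,1)$ and let $\varepsilon>0$. The layer is *$\varepsilon$-accurate on $J$* if $\Delta(x,J)\le\varepsilon$ with probability at least $1-\delta$ over $x\sim P$.

**Normalization.** The observed attributes can be absorbed into $b$. After multiplying the missing part by $C_J^{-1/2}$, the supremum runs over unit vectors $w$, and

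$$P_S=N(\mu,I),\qquad \mu\sim N(0,M),\qquad M=C_J^{-1/2}\Sigma_{JJ}C_J^{-1/2}-I.$$

The eigenvalues of $M$ are $c_l^2/(1-c_l^2)$, where $c_l$ are the canonical correlations. We define

$$\tau=1+\sqrt{2\pi}\,\varepsilon,\qquad R_J(\varepsilon)=\tfrac12\log\det(I+M/\tau^2).$$

In particular, $R_J(0)$ is the mutual information between $x_J$ and $x_{J'}$.

## 4 Theoretical analysis

In the first two theorems, $C$ and the implied constants depend only on $\delta$. Both proofs use the function

$$\iota(\mu,y)=\log\frac{N(\mu,\tau^2I)(y)}{N(0,M+\tau^2I)(y)}.$$

It satisfies $E_\mu e^{\iota(\mu,y)}=1$ for every $y$.

**Theorem 4.1.** *If a layer with $k$ components and any $\gamma\ge0$ is $\varepsilon$-accurate on $J$, then, with $R=R_J(\varepsilon)$,*

$$\log k\ge R-C(\sqrt R+1).$$

*This remains true if the Gaussians in (1) are replaced by any $k$ fixed distributions, and the weights $r_i$ by any measurable probability weights depending on $x$.*

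*Proof.* Assume $R>0$, since otherwise there is nothing to prove. Put

$$G=(M+\tau^2I)^{-1},\qquad B=\tau^{-2}I-G=\tau^{-2}MG,\qquad n=\operatorname{tr}MG.$$

Since $t/(1+t)\le\log(1+t)$, we have $0<n\le2R$. With $\xi=y-\mu$ and $h=G\mu$,

$$\iota=R+\tfrac12\mu^TG\mu+h^T\xi-\tfrac12\|B^{1/2}\xi\|^2. \tag{2}$$

The variable $\mu^TG\mu$ has mean $n$ and variance at most $2n$, and $E\,\tau^2\|h\|^2\le n$. Let $K=\sqrt{6/(1-\delta)}$. By the inequalities of Chebyshev and Markov, with probability at least $(1-\delta)/2$ the point $x$ satisfies

$$\Delta(x,J)\le\varepsilon,\qquad \mu^TG\mu\ge n-K\sqrt n,\qquad \tau\|h\|\le K\sqrt n.$$

Fix such an $x$ and draw $y$ from $F_S$. Adding the responses of the neurons $\pm(w,-w^T\mu)$ gives, for every $w$,

$$E|w^T\xi|\le\big(\sqrt{2/\pi}+2\varepsilon\big)\|w\|=\sqrt{2/\pi}\,\tau\|w\|. \tag{3}$$

Take $w=B^{1/2}g$ and average over a standard Gaussian vector $g$. The left side becomes $\sqrt{2/\pi}\,E\|B^{1/2}\xi\|$, so

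$$E\|B^{1/2}\xi\|\le\tau\sqrt{\operatorname{tr}B}=\sqrt n.$$

Taking $w=h$ gives $E|h^T\xi|\le K\sqrt n$. Hence

$$V=\|B^{1/2}\xi\|+2|h^T\xi|/\sqrt n$$

has mean at most $v-1$, where $v=\sqrt n+2K+1$. By Markov's inequality, $V\le v$ with probability at least $1/v$. On this event,

$$\tfrac12\|B^{1/2}\xi\|^2+|h^T\xi|\le\tfrac12vV\le\tfrac12v^2.$$

Let $F_i$ be the normalized $J$-marginal of the $i$-th component. It does not depend on $x$, and $F_S\le\sum_iF_i$ because $r_i\le1$. By (2),

$$k=\sum_iE_x\!\int e^\iota dF_i\ \ge\ E_x\!\int e^\iota dF_S\ \ge\ \frac{1-\delta}{2v}\exp\Big(R+\frac{n-K\sqrt n-v^2}2\Big). \tag{4}$$

Finally, $v^2=n+O(\sqrt n+1)$ and $n\le2R$. ∎

Diagonal Gaussians with the weights (1) attain this exponent.

**Theorem 4.2.** *Let $\mathcal J$ be a family of patterns, $R=\max_{J\in\mathcal J}R_J(\varepsilon)$ and $\ell=\log(2D/\min(1,\varepsilon))$. There is a single diagonal GMM with*

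$$\log k\le R+\log|\mathcal J|+C(\sqrt{R\ell}+\ell)$$

*whose layer is $\varepsilon$-accurate on every $J\in\mathcal J$, for all sufficiently small $\gamma\ge0$.*

*Proof.* We first treat one pattern, in normalized coordinates.

*Widening.* Put $\zeta=\varepsilon/(2D)$ and $\varepsilon'=\varepsilon-\zeta$. Define $\tau'$, $R'$ and $\iota$ with $\varepsilon'$ in place of $\varepsilon$. Then

$$R'\le R+D\log(\tau/\tau')\le R+1.$$

For standard normal $g$, the derivative of $E(m+\sigma g)_+$ in $\sigma$ is the standard normal density at $m/\sigma$. It is at most $1/\sqrt{2\pi}$. The responses of $N(\mu,\tau'^2I)$ are therefore within $\varepsilon'$ of those of $P_S$. We will approximate them within $\zeta/2$.

*A tail bound.* Let $x\sim P$ and $y\sim N(\mu,\tau'^2I)$. In an eigenbasis of $M$, with eigenvalues $\lambda_l$, we have $\iota-R'=\frac12\sum_l(Y_l^2-U_l^2)$. Here $Y_l=y_l/\sqrt{\lambda_l+\tau'^2}$ and $U_l=(y_l-\mu_l)/\tau'$ are standard normal. Factoring the differences of squares gives

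$$\iota-R'=\sum_l\sqrt{\frac{\lambda_l}{\lambda_l+\tau'^2}}\;g_lg_l'$$

with independent standard normal $g_l,g_l'$. Since $Ee^{\theta gg'}=(1-\theta^2)^{-1/2}$, we get $Ee^{\theta(\iota-R')}\le e^{2\theta^2R'}$ for $0\le\theta\le\frac12$. For $L>0$, the choice $\theta=\min(\frac12,\sqrt{L/R'})$ yields

$$\Pr(\iota>t)\le e^{-L},\qquad t=R'+3\sqrt{R'L}+2L. \tag{5}$$

*Sampling.* Draw $y_1,\dots,y_N$ independently from $N(0,M+\tau'^2I)$, with $N=\lceil e^{t+L}\rceil$. Put $\omega_i=e^{\iota(\mu,y_i)}$ and $u_i=(y_i-\mu)/\tau'$. Let

$$Z=\sup_f\Big|\frac1N\sum_i\omega_if(u_i)-E_{u\sim N(0,I)}f(u)\Big|,$$

where $f$ is either the constant $1$ or a function $(w^Tu+b)_+-b_+$ with $\|w\|=1$. All these functions are bounded in absolute value by $1+\|u\|$.

Split the weights according to whether $\iota>t$. By (5) and the Cauchy–Schwarz inequality, the part with $\iota>t$ contributes at most $4\sqrt D\,e^{-L/2}$ to $EZ$.

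For the other part we use the following maximal inequality [17, Theorems 2.6.7 and 2.14.1]. If the subgraphs of a class have VC dimension $d$ and its envelope is $H$, then the expected uniform deviation of an $N$-sample mean is $O(\sqrt{d/N}\,\|H\|_2)$. For fixed $x$, each of our functions is a fixed nonnegative weight times the maximum of two affine functions, so $d=O(D)$. Also $\|H\|_2^2\le4De^t$. Altogether,

$$EZ=O(De^{-L/2}).$$

Let $z_0=\zeta/(8\tau'\sqrt D)$. Then $z_0\le\frac12$ and $\log(1/z_0)=O(\ell)$, so some $L=O(\ell)$ gives $EZ\le\delta z_0/2$. We can thus fix a sample for which $Z\le z_0$ with probability at least $1-\delta/2$ over $x$. For those $x$, the responses of

$$\sum_i\omega_i\delta_{y_i}\Big/\sum_i\omega_i \tag{6}$$

are within $2\tau'(1+\sqrt D)Z\le\zeta/2$ of those of $N(\mu,\tau'^2I)$. Their error against $P_S$ is at most $\varepsilon-\zeta/2$.

*Realization by a mixture.* Up to a term independent of $i$, $\log\omega_i$ is affine in $x_{J'}$. Hence $\omega_i\propto p_iN(a_i,I)(x_{J'})$ for suitable $p_i>0$ and $a_i$. Give component $i$ the weight $p_i$, mean $a_i$ and variance $1$ on $J'$, and mean $C_J^{1/2}y_i$ and variance $\sigma$ on $J$.

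Do this for every $J\in\mathcal J$. Multiply the weights belonging to $J$ by $\Lambda^{|J|}$, and normalize the union of all components.

Suppose the input has pattern $J_0$, and let $\sigma,\gamma\to0$. A component built for $J\not\subseteq J_0$ has vanishing variance on an observed attribute, so its weight in (1) tends to zero for almost every $x$. If we then let $\Lambda\to\infty$, the components built for $J\subsetneq J_0$ vanish as well.

Thus $F_S$ tends to (6) in the Wasserstein distance $W_1$, which bounds the differences of all responses. As $\mathcal J$ is finite, we can choose $\Lambda$ large, and then $\sigma$ and $\gamma$ small, so that for each pattern this distance exceeds $\zeta/2$ with probability at most $\delta/2$. ∎

**Corollary 4.1.** *Let $k^*$ be the least number of components, over all $F$ and $\gamma$, of a layer that is $\varepsilon$-accurate on every $J\in\mathcal J$. If $\log|\mathcal J|+\ell=o(R)$, then $\log k^*=(1+o(1))R$.*

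We now weaken the requirement. The difference $\mathrm{ReLU}_{w,b}(F_S)-\mathrm{ReLU}_{-w,-b}(F_S)$ depends only on the mean of $F_S$, and this is all that linear prediction needs. Define

$$\mathcal E(D,\kappa,k)=\sup_\Sigma\ \inf_F\ \sup_{J,\ \|x\|\le1}\Big\|\sum_ir_i(m_i)_J-\mu_J(x)\Big\|,$$

where $\Sigma$ has condition number at most $\kappa$ and $F$ has at most $k$ components. Here one mixture must serve all patterns.

**Theorem 4.3.** *Fix $\gamma\ge0$, $\kappa>1$ and a non-integer $\alpha>0$. Put $s=\lfloor\alpha\rfloor$ and $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Then*

$$\lim_{D\to\infty}\mathcal E(D,\kappa,D^\alpha)=\epsilon_s:=\frac{2\rho^{2s+1}}{1-\rho^2}=\frac{\kappa-1}{2\sqrt\kappa}\,\rho^{2s}.$$

The upper bound is proved in Appendix A and the lower bound in Appendix B. Mean imputation already attains $\epsilon_0$. Each further factor $D$ in the number of components multiplies the limiting error by exactly $\rho^2$, and intermediate powers of $D$ gain nothing.

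## 5 Examples

**Correlated pairs.** Let the data consist of $n=D/2$ independent pairs with unit variances and correlation $c\in(0,1)$, and let $J$ contain one attribute of each pair. Then $M=\lambda I$ with $\lambda=c^2/(1-c^2)$. For fixed $c$ and $\varepsilon$,

$$\log k^*=(1+o(1))\,\frac D4\log(1+\lambda/\tau^2). \tag{7}$$

For $D=784$, $c=0.9$, $\varepsilon=0.1$ and $\delta=\frac12$, inequality (4) gives $k>10^{25}$.

This cost does not come from testing infinitely many neurons.

**Proposition 5.1.** *For this model and pattern there is a fixed set of $O(D^4)$ neurons such that (7) still holds when the supremum defining $\Delta$ is restricted to that set.*

*Proof.* Only the lower bound needs an argument. We use normalized coordinates and two sets of unit vectors.

The first set consists of $n^2$ vectors over which the average of $|w^Tv|$ is at least $(1-o(1))\sqrt{2/(\pi n)}\,\|v\|$ for all $v$. Independent random unit vectors have this property with high probability, by the almost isometric embedding of $\ell_2$ into $\ell_1$ [18]. For the second set, split the coordinates into $O(n/\log n)$ blocks of size at most $\log_5n$, and take a $\frac12$-net of at most $n$ points in the unit sphere of each block. We use both signs of every vector and all biases in $n^{-1}\mathbb Z\cap[-n,n]$.

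Suppose that all these responses are within $\varepsilon$ and that $\|\mu\|=(1+o(1))\sqrt{\lambda n}$. This has probability at least $1-\delta-o(1)$. Rounding the bias changes (3) by at most $2/n$, so the first set gives $E\|\xi\|\le(1+o(1))\tau\sqrt n$. The second set gives $|w^TE\xi|\le2\varepsilon$. Each block of $E\xi$ therefore has norm at most $4\varepsilon$, and $\|E\xi\|=o(\sqrt n)$.

Let $a_i$ be the coordinate of the $i$-th center along $\mu$, and let $b_i$ be its distance from the line $\mathbb R\mu$. Then, using Jensen's inequality for the second relation,

$$\sum_ir_ia_i=(1+o(1))\sqrt{\lambda n},\qquad\sum_ir_ib_i\le E\|\xi\|.$$

So some center makes an acute angle of at most $\theta$ with $\mu$, where $\tan\theta=\tau/\sqrt\lambda+o(1)$. The direction of $\mu$ is uniform, and a spherical cap of angle $\theta$ has measure at most $\sin^{n-1}\theta$. Hence $k\sin^{n-1}\theta\ge1-\delta-o(1)$, which is the required bound. ∎

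**Missing patches.** Let $\Sigma^{-1}$ couple only horizontally or vertically adjacent pixels of an image, with condition number at most $\kappa$. Let $\mathcal J$ consist of all $a\times a$ patches, as in the autoencoder experiment of [1]. The conditional mean depends on at most $4a$ pixels, so $M$ has rank at most $4a$, and its eigenvalues are at most $\kappa-1$. Thus $R\le2a\log\kappa$. For fixed $\kappa$ and $\varepsilon$, Theorem 4.2 gives $\log k^*=O(a+\log D)$. The exponent is bounded in terms of the perimeter of the patch rather than its area.

## 6 Conclusion

For Gaussian data, the number of diagonal components needed to reproduce all expected ReLU activations is governed by an explicit mutual information. The conditional mean obeys a different law, with exact steps at the integer powers of the dimension.

Two gaps remain. For the family of all patterns, the leading terms in Theorems 4.1 and 4.2 differ by up to $D\log2$. Theorem 4.3 concerns uniform error, and we have not proved a mean-square counterpart. Our constructions also use extreme parameter values, and we do not claim that gradient descent finds them.

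## References

[1] M. Śmieja, Ł. Struski, J. Tabor, B. Zieliński, P. Spurek. Processing of missing data by neural networks. NeurIPS, 2018.

[2] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[3] J. Martens, V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717.

[4] O. Sharir, R. Tamari, N. Cohen, A. Shashua. Tensorial mixture models. arXiv:1610.04167.

[5] J. Leland, Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281.

[6] A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.

[7] P. Cuff. Distributed channel synthesis. IEEE Trans. Inf. Theory, 2013.

[8] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.

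[9] T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.

[10] M. Le Morvan, N. Prost, J. Josse, E. Scornet, G. Varoquaux. Linear predictor on linearly-generated data with missing values: non consistency and solutions. AISTATS, 2020.

[11] M. Le Morvan, J. Josse, T. Moreau, E. Scornet, G. Varoquaux. NeuMiss networks: differentiable programming for supervised learning with missing values. NeurIPS, 2020.

[12] N. I. Achieser. *Theory of Approximation*. Ungar, 1956.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] S. Aaronson, A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. STOC, 2015.

[15] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci., 2002.

[16] U. Girish, R. Raz, A. Tal. Quantum versus randomized communication complexity, with efficient players. ITCS, 2021.

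[17] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[18] T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. Acta Math., 1977.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## A Mixtures that reproduce conditional means

We show that $O(D^s\log^2D)$ components give error $\epsilon_s+O(1/D)$. In both appendices, constants may depend on $\kappa$ and $s$.

### A.1 Polynomial approximation

Rescaling $\Sigma$ does not change $\mu_J$, so assume that its spectrum lies in $[t_-,t_+]$, where $t_\pm=(1\pm\rho)^2$. Put $A=\Sigma_{J'J'}$. The $J'J'$ block of $(t_+-\Sigma)(\Sigma-t_-)\succeq0$ gives $\Sigma_{J'J}\Sigma_{JJ'}\preceq(t_+-A)(A-t_-)$. For every polynomial $p$ it follows that

$$\|\Sigma_{JJ'}(A^{-1}-p(A))\|\le\max_{t\in[t_-,t_+]}\sqrt{(t_+-t)(t-t_-)}\;|t^{-1}-p(t)|. \tag{8}$$

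Substitute $t=1+\rho^2-2\rho\cos\phi$ with $\phi\in[0,\pi]$. The square root becomes $2\rho\sin\phi$, and

$$2\rho\sin\phi/t=2\sum_{m\ge1}\rho^m\sin m\phi.$$

The function

$$\epsilon_s\operatorname{Im}\Big(e^{2is\phi}\frac{e^{i\phi}-\rho}{1-\rho e^{i\phi}}\Big)=-\epsilon_s\rho\sin2s\phi+2\sum_{m>2s}\rho^m\sin m\phi$$

has modulus at most $\epsilon_s$. The two series differ by a sine polynomial of degree at most $2s$, which equals $2\rho\sin\phi\;p(t)$ for some $p$ of degree at most $2s-1$. For this $p$, the right side of (8) is at most $\epsilon_s$.

If $s=0$, then $p=0$ and one centered Gaussian suffices. Otherwise let $o\in\{0,1\}^D$ be the indicator of $J'$. It remains to realize the $JJ'$ block of a linear combination of the matrices

$$W_n(o)=\Sigma\,(\mathrm{diag}(o)\Sigma)^{n-1},\qquad 1\le n\le2s.$$

### A.2 Building blocks

For $v\in\mathbb R^D$, obtain $v^\dagger$ by inverting the nonzero coordinates of $v$. An *atom* is a function

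$$o\mapsto\lambda e^{a^To}\,v(v^\dagger)^T,\qquad\lambda>0,\quad a,v\in\mathbb R^D.$$

A matrix function $W(o)$ has *cost* at most $N$ if there is a sequence of sums of $N$ atoms whose off-diagonal entries converge to those of $W(o)$ for all $o$.

**Proposition A.1.** *If $W$ has cost at most $N$, then $W(o)_{JJ'}x_{J'}$ is a limit of means of (1) with $2N+1$ components, uniformly in $J$ and $\|x\|\le1$.*

*Proof.* It suffices to treat a sum of $N$ atoms. We specify regularized standard deviations $\sqrt{\sigma+\gamma}$. They will tend to infinity, so any fixed $\gamma$ is allowed.

Take a background component with weight $1$, mean $0$ and deviation $T$. For each atom take two components with weight $\theta/2$, deviations $d_l=Te^{-a_l-u_l^2/2}$ and means $\pm u_ld_l$. We choose $\theta$ and $u$ below. Relative to the background, their weights in (1) are

$$\tfrac\theta2\exp\Big(a^To\pm\sum_lo_lu_lx_l/d_l+O(T^{-2})\Big),$$

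with the same error term for both signs. As $T\to\infty$, the mean of (1) therefore tends uniformly to

$$\frac{\sum\theta e^{a^To}(fg^T)_{JJ'}\,x_{J'}}{1+\sum\theta e^{a^To}},\qquad f_l=u_le^{-a_l-u_l^2/2},\quad g_l=u_le^{a_l+u_l^2/2},$$

where the sums run over the atoms.

Put $\theta=\lambda/U^2$ and

$$u_l=\operatorname{sign}(v_l)\sqrt{U^2-2a_l-2\log|v_l|},$$

with $u_l=0$ when $v_l=0$. As $U\to\infty$, we have $\theta\to0$ and $\theta fg^T\to\lambda v(v^\dagger)^T$. ∎

Cost is subadditive, and bounds on it pass to limits. It does not increase under multiplication by $e^{L(o)}$ with $L$ affine. By taking limits, the same holds for multiplication by $o_l$ or $1-o_l$. We need three further rules.

**(i)** A matrix $e_jc^T$ has cost at most $1$, so every constant matrix has cost at most $D$. Indeed, we may assume $c_j=0$. For $v=te_j+c^\dagger$ we then have $t^{-1}v(v^\dagger)^T\to e_jc^T$ as $t\to\infty$.

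**(ii)** If $\pm W$ have cost at most $N$ and $L$ is affine, then $\pm LW$ have cost at most $2N$. They are the limits of $(e^{\pm\eta L}W-W)/\eta$ as $\eta\downarrow0$.

**(iii)** A sum of $N$ terms $h(o)(vc^T+cv^T)$, with $v,c\in\{\pm1\}^D$ and $h=o_lL(o)$ for affine $L$, has cost at most $4N+D$. The data $v,c,l,L$ may vary between terms.

To prove (iii), write $vc^T+cv^T=G_+-G_-$, where $G_\pm=\frac12(v\pm c)(v\pm c)^T$. Both are atoms, because $(v\pm c)/2\in\{0,\pm1\}^D$. The sum is the limit, as $\eta\downarrow0$, of

$$\frac1\eta\sum\big(e^{\eta h}G_++e^{-\eta h}G_-\big)-\frac1\eta\sum(G_++G_-).$$

The first part has cost at most $4N$, since $e^{\pm\eta h}=(1-o_l)+o_le^{\pm\eta L}$. The second part is a constant matrix.

### A.3 Counting the components

Let $B=\lceil2\log_2D\rceil$. Round the entries of $\Sigma$ symmetrically to numbers of the form $\sum_{j=1}^B\pm2^{2-j}$. This changes each $W_n$ by $O(1/D)$ in operator norm. Every column $\Sigma_l$ is now a linear combination of $B$ sign vectors.

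The entries $L_{ll'}=(\Sigma\,\mathrm{diag}(o)\Sigma)_{ll'}$ are linear in $o$. For $1\le t\le s$ write $\Pi=\prod_{j=2}^tL_{l_{j-1}l_j}o_{l_j}$. Then

$$W_{2t-1}=\sum_{l_1,\dots,l_t}\Pi\;e_{l_1}\Sigma_{l_t}^T,\qquad W_{2t}=\frac12\sum_{l_1,\dots,l_t}o_{l_1}\Pi\,\big(\Sigma_{l_1}\Sigma_{l_t}^T+\Sigma_{l_t}\Sigma_{l_1}^T\big).$$

The second formula uses the symmetry of $W_{2t}$.

By (i) and (ii), $\pm W_{2t-1}$ have cost $O(D^t)$. In $W_{2t}$, fix $l_2,\dots,l_t$. The sum over $l_1$ is an expression of type (iii) with $DB^2$ terms, multiplied by a bounded number of affine factors. So $\pm W_{2t}$ have cost $O(D^tB^2)$. Proposition A.1 completes the upper bound. ∎

## B Lower bound for conditional means

### B.1 Gaussian model

Let $n=2s+1$, and let $d$ be the largest power of two with $2nd\le D$. Let $H$ be the orthogonal $d\times d$ Hadamard matrix. Give the vectors $a_t,b_t\in\mathbb R^d$, $1\le t\le n$, the centered Gaussian law with precision form

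$$\sum_t\big(A_t\|a_t\|^2-2B_t\langle Ha_t,b_t\rangle+C_t\|b_t\|^2\big). \tag{9}$$

For $s\ge1$ take

$$(A_t,B_t,C_t)=\begin{cases}(1+3\rho^2,\ 2\rho\sqrt{1-\rho^2},\ 1-\rho^2),&t\in\{1,n\},\\(1+\rho^2,\ 2\rho,\ 1+\rho^2),&1<t<n.\end{cases}$$

Both $2\times2$ forms have eigenvalues $(1\pm\rho)^2$. For $s=0$ take $(1+2\epsilon_0^2,\epsilon_0,1)$, whose eigenvalues also have ratio $\kappa$.

The attributes are the coordinates of $a_1$, of $b_n$, and of $(b_t\pm a_{t+1})/\sqrt2$ for $t<n$. This change of variables is orthogonal, so the condition number is $\kappa$. We pad to dimension $D$ with independent attributes whose variance lies in the spectrum. These are always observed as $0$.

Given $z_0,\dots,z_{2s}\in\{\pm1\}^d$, put $Z_t=\mathrm{diag}(z_t)$. Observe

$$a_1=z_0/\sqrt d,\qquad (b_t-Z_ta_{t+1})/\sqrt2=0\quad(1\le t<n),$$

and leave the other attributes of the chain missing. Thus $z_t$ selects one observed attribute from each of $d$ pairs, and the observed vector has norm $1$.

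The conditional mean minimizes (9) subject to these constraints. Substitute $y_0=a_1$ and $b_t=HZ_{t-1}\cdots HZ_1Hy_t$. The equations for the minimum are

$$(C_t+A_{t+1})y_t=B_ty_{t-1}+B_{t+1}y_{t+1}\quad(1\le t<n),\qquad C_ny_n=B_ny_{n-1}.$$

Their solution is $y_t=\rho^ty_0/\sqrt{1-\rho^2}$ for $1\le t<n$, and $y_n=\epsilon_sy_0$. The conditional mean of $b_n$ is therefore $\epsilon_sT$, where

$$T=HZ_{2s}\cdots HZ_1Hz_0/\sqrt d$$

is a unit vector.

Write $u=(z_0,z_2,\dots,z_{2s})$ and $v=(z_1,z_3,\dots,z_{2s-1})$. These control disjoint sets of attributes. By (1), the mixture's prediction of $b_n$ is $N/Q$, with

$$Q=\sum_{i=1}^kf_i(u)g_i(v),\qquad N=\sum_{i=1}^kf_i(u)g_i(v)\,\bar m_i,$$

for some positive functions $f_i,g_i$ and vectors $\bar m_i\in\mathbb R^d$.

### B.2 Denominator

The denominator can vary over an arbitrary range. We find a product measure under which it is nearly flat.

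**Proposition B.1.** *After $N$ and $Q$ are multiplied by a positive function of $u$ and a positive function of $v$, there is a product measure under which $EQ^2\le3(EQ)^2$. Both its factors have density at most $e^\Lambda$ with respect to the uniform measure, where $\Lambda=1+3\log k\,\log_2k$.*

*Proof.* Under the uniform measures consider, for $c\in\mathbb R^k$,

$$\Phi(c)=E\log\sum_if_ie^{c_i}+E\log\sum_ig_ie^{-c_i}.$$

This function is invariant under adding a constant to all $c_i$, and it is at least $\max c_i-\min c_i$ minus a constant. It therefore attains its minimum. At a minimizer, replace $f$ and $g$ by the probability vectors proportional to $(f_ie^{c_i})_i$ and $(g_ie^{-c_i})_i$. This rescales $N$ and $Q$ as permitted. Since the gradient of $\Phi$ vanishes, $Ef=Eg$. Hence $Q\le1$ and $EQ=\|Ef\|^2\ge1/k$.

Suppose a product measure has $q=EQ\ge1/k$ and $EQ^2>3q^2$. Let $w_i=Ef_ig_i$. Let $q_i$ be the mean of $Q$ under the product measure obtained by reweighting with $f_ig_i/w_i$. Then

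$$\sum_iw_i=q,\qquad\sum_iw_iq_i>3q^2.$$

Indices with $w_i<k^{-3}$ contribute at most $k^{-2}\le q^2$ to the second sum. So some $i$ has $w_i\ge k^{-3}$ and $q_i>2q$.

Passing to that measure doubles the mean of $Q$ and multiplies each density by at most $k^3$. As $Q\le1$, the process stops after at most $\log_2k$ steps. ∎

### B.3 Numerator

**Proposition B.2.** *Under the measure of Proposition B.1,*

$$E\langle N,T\rangle\le e\,(2\Lambda)^{s+1/2}\sqrt{k/d^{s+1}}\;(E\|N\|^2)^{1/2}.$$

*Proof.* Let $\varphi(u)=z_0\otimes z_2\otimes\cdots\otimes z_{2s}$ and $\psi(v)=z_1\otimes z_3\otimes\cdots\otimes z_{2s-1}$, with $\psi=1$ if $s=0$. For $y\in\mathbb R^d$,

$$\langle y,T\rangle=d^{-1/2}\langle\psi\otimes y,W\varphi\rangle.$$

Here $W$ has rows $(l_1,l_3,\dots,l_{2s+1})$, columns $(l_0,l_2,\dots,l_{2s})$ and entries $\prod_{t=0}^{2s}H_{l_{t+1}l_t}$. In $W^TW$, sum over $l_{2s+1},l_{2s-1},\dots,l_1$ in turn. The orthogonality of $H$ and the identity $H_{ll'}^2=1/d$ give $W^TW=d^{-s}I$.

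A polynomial $p$ of degree $j$ on the uniform cube satisfies $\|p\|_r\le(r-1)^{j/2}\|p\|_2$ for $r\ge2$ [19, Theorem 9.21]. If $\|p\|_2=1$, then under any measure of density at most $e^\Lambda$,

$$Ep^2\le(E|p|^{2\Lambda})^{1/\Lambda}\le e(2\Lambda)^j.$$

The entries of $\varphi$ are orthonormal under the uniform measure, and so are those of $\psi$. By the Cauchy–Schwarz inequality, every scalar function $X(u)$ and vector function $Y(v)$ satisfy

$$\|E[X\varphi]\|^2\le e(2\Lambda)^{s+1}EX^2,\qquad\|E[\psi\otimes Y]\|^2\le e(2\Lambda)^sE\|Y\|^2.$$

Write $N=\sum_iX_i(u)Y_i(v)$ with at most $k$ terms and with orthonormal $X_i$. Then $\sum_iE\|Y_i\|^2=E\|N\|^2$, and

$$E\langle N,T\rangle\le e(2\Lambda)^{s+1/2}d^{-(s+1)/2}\sum_i(E\|Y_i\|^2)^{1/2}.$$

One more application of the Cauchy–Schwarz inequality proves the claim. ∎

Suppose now that the mixture has uniform error $\eta\le\epsilon_s$. At every $(u,v)$ we then have

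$$\langle N,T\rangle\ge(\epsilon_s-\eta)Q,\qquad\|N\|\le2\epsilon_sQ.$$

Propositions B.1 and B.2 give

$$1-\eta/\epsilon_s\le2\sqrt3\,e\,(2\Lambda)^{s+1/2}\sqrt{k/d^{s+1}}.$$

Since $d>D/(4n)$ and $k\le D^\alpha$ with $\alpha<s+1$, the right side tends to zero. This completes the proof of Theorem 4.3. ∎
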